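# The smallest possible bias of semiparametric regression model selection criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

The criterion AICC is a nearly unbiased estimator of the expected Kullback–Leibler information of a semiparametric regression model. We determine how nearly unbiased any criterion can be. The errors are normal with variance in an interval $[a,b]$, the design is fixed, the candidate contains the true parametric component, and the nonparametric component lies in a smoothness ball. For every sample size, the smallest maximum bias is positive and has an exact expression in terms of Brownian motion stopped on leaving the set of possible means. For quasi-uniform designs, candidates of dimension $\log n\le k=o(n)$, and smoothness $s$ not exceeding the spline order, we evaluate it. On Sobolev balls it is of order $kn^{-2s}$, whereas the maximum bias of AICC is at least of order $k^{1-2s}$, and an explicit criterion attains the optimal constant. On Hölder balls with $s>1/2$, the smallest maximum bias among criteria with variance at most $v\ge n^2$ is of order $kn^{-2s}/\min\{\log n,\ \log(\log v/\log n)\}$. The same method gives the exact minimax bias for estimating the error variance.

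*Keywords:* AICC; Bias–variance trade-off; Exit time; Kullback–Leibler information; Minimax bias

## 1. Introduction

Criteria of the Akaike type are constructed by removing bias from an estimate of the expected Kullback–Leibler information. In a normal linear model that contains the true mean, all of the bias can be removed. The result is the AICC of Sugiura (1978) and Hurvich and Tsai (1989), which has minimum variance among unbiased estimators (Davies et al., 2006). Shi and Tsai (1999) extended AICC to semiparametric models fitted with B-splines. Such a fit is only an approximation, and their expansion (2.5) has a remainder. They bound it by $O(n^{1/(2s+1)})$ for smoothness $s>1/2$ and about $n^{1/(2s+1)}$ knots, and they draw attention to it in their discussion. This raises the question of how much of the remainder a better criterion could remove.

For underfitted parametric models, Hurvich and Tsai (1991) computed the bias of AICC. Corrections were given by Sawa (1978), Noda et al. (1996), Fujikoshi and Satoh (1997) and Reschenhofer (1999), and a complete correction has recently been proposed by Wakaki and Yanagihara (2025). The usual device is to estimate the error variance from a larger model that is assumed to be correct. In semiparametric regression, no model that leaves residual degrees of freedom is correct for all smooth functions. We know of no earlier lower bound on the bias of an arbitrary criterion in this setting.

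For nonparametric models, the closest work concerns the error variance. Buckley et al. (1988) found quadratic estimators with minimax mean squared error under a roughness constraint. Wang et al. (2008) obtained lower bounds for the mean squared error over Hölder balls by letting a random mean imitate a fixed number of moments of the noise. Kotekal (2024) used higher cumulants to improve on quadratic estimators when the means are bounded. General lower bounds for the variance at a given bias are due to Low (1995) and Derumigny and Schmidt-Hieber (2023). These lower bounds involve the variance of the estimator, and do not identify the bias that remains when the variance is unrestricted.

In this paper we first bound the bias of AICC from both sides and construct a criterion with a data-dependent penalty (Section 2). We next obtain the smallest maximum bias over all criteria, for every sample size. Under regularity conditions, we show that the new criterion attains it asymptotically on Sobolev balls after recentring, and we find the order of the bias–variance trade-off on Hölder balls (Section 3). For $s=2$ and about $n^{1/5}$ knots, the bound of Shi and Tsai is $O(n^{1/5})$, the maximum bias of AICC is at least of order $n^{-3/5}$, and the optimum on a Sobolev ball is of order $n^{-19/5}$. Section 4 gives the corresponding results for the error variance, and Section 5 contains concluding remarks.

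## 2. Kullback–Leibler information for semiparametric models

### 2.1. The true model

Suppose that
$$Y=\mu+\varepsilon,\qquad \mu=X_0\beta_0+(h(T_1),\dots,h(T_n))',\qquad \varepsilon\sim N(0,tI_n),\tag{2.1}$$
where $X_0$ and $0\le T_1<\dots<T_n\le1$ are fixed. We write $t$ for the error variance because it will serve as a time variable. The parameter space is $\Theta=K\times[a,b]$, where $0<a<b<\infty$ and $K$ is the set of possible means.

In our two examples, $\beta_0$ is unrestricted and $h$ ranges over one of the following classes, with $L>0$.

* The *Sobolev ball* is given by $\int_0^1(h^{(s)})^2\le L^2$, where $s$ is a positive integer.
* The *Hölder ball* is given by $|h^{(r)}(x)-h^{(r)}(y)|\le L|x-y|^{s-r}$, where $r=\lceil s\rceil-1$.

For the Sobolev ball, $K=\{\mu:\mu'\Omega\mu\le L^2\}$, where $\mu'\Omega\mu$ is the minimum of $\int(h^{(s)})^2$ over the representations of $\mu$ in (2.1). Without covariates, $\Omega$ is the usual smoothing spline penalty matrix.

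### 2.2. The approximating model

A candidate model is the space $\mathcal M\subset\mathbb R^n$ spanned by $p$ explanatory variables and $N$ B-splines of degree $m$, with arbitrary fixed knots. We assume full rank, so that its dimension is $k=N+p$. As in Shi and Tsai's derivation of AICC, the explanatory variables include $X_0$. We keep the constant function in $\mathcal M$ instead of centring $h$ and the splines.

Let $Q$ be the orthogonal projection onto $\mathcal M^\perp$, and put
$$\nu=n-k,\qquad \hat\sigma^2=Y'QY/n,\qquad \delta=\|Q\mu\|^2/t .$$
We assume throughout that $\nu\ge7$.

### 2.3. Kullback–Leibler information and the bias of AICC

After the terms $-n-n\log t$, common to all candidates, are dropped, the expected Kullback–Leibler information of the fitted model is
$$\bar\Delta(\mu,t)=E\Big[n\log\hat\sigma^2+\frac{nt+\|\mu-(I-Q)Y\|^2}{\hat\sigma^2}\Big]=E(n\log\hat\sigma^2)+\psi(\delta).$$
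Since $QY$ and $(I-Q)Y$ are independent,
$$\psi(\delta)=n(n+k+\delta)f_\nu(\delta),\qquad f_\nu(\delta)=E(1/\chi^2_{\nu,\delta}).$$

By a *criterion* we mean any statistic that is integrable at every point of $\Theta$. It may depend on $K$, $a$ and $b$. Every criterion can be written as $n\log\hat\sigma^2+A(Y)$, and we call $A$ its penalty. With $\Psi(\mu,t)=\psi(\|Q\mu\|^2/t)$, its bias as an estimator of $\bar\Delta$ is
$$\operatorname{bias}(\mu,t)=E_{\mu,t}A-\Psi(\mu,t).$$
The penalty of AICC is $\psi(0)=n(n+k)/(\nu-2)$.

The expectation of a statistic satisfies the heat equation in $(\mu,t)$. The obstacle to unbiased estimation is therefore
$$q=\partial_t\Psi-\tfrac12\nabla_\mu^2\Psi .$$

**Lemma 1.** *We have $(\nu-2+\delta)^{-1}\le f_\nu(\delta)\le\min\{(\nu-2)^{-1},(\nu-4+\delta)^{-1}\}$. Moreover,*
$$\frac{2nk\delta}{\nu(\nu+\delta)}\le\psi(0)-\psi(\delta)\le\frac{2n(k+2)\delta}{\nu(\nu-2)},\tag{2.2}$$
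$$\frac{2nk}{\nu t+\|Q\mu\|^2}\le q(\mu,t)\le\frac{2n(k+2)}{(\nu-2)t}.\tag{2.3}$$

**Proof.** See Appendix A.

The middle term of (2.2) is the bias of AICC studied by Hurvich and Tsai (1991). It is asymptotic to $2k\delta/n$ when $k\to\infty$ and $k+\delta=o(n)$.

### 2.4. A criterion with a data-dependent penalty

Let $P$ be the orthogonal projection onto a two-dimensional subspace of $\mathcal M^\perp$. Define
$$F=\frac{Y'PY}{Y'(Q-P)Y},\qquad A_P=n\Big\{1+\frac{n+k}2\log(1+F)-\frac{\nu-4}2F\Big\}.$$

**Lemma 2.** *With $\xi=\|P\mu\|^2/(2t)$,*
$$2nk\,\xi(1-\xi)f_\nu(\delta-2\xi)\le EA_P-\psi(\delta)\le2n(k+2)\,\xi f_\nu(\delta-2\xi).$$

**Proof.** See Appendix B.

When $P\mu=0$, this is an exact correction of the parametric kind described in Section 1. Here we need the bounds for $P\mu\neq0$, and we average over planes in which a smooth mean is very small.

Define $\Omega_{\mathcal M}$ by $y'\Omega_{\mathcal M}y=\min_{x\in\mathcal M}(y-x)'\Omega(y-x)$. For $s\le m+1$ its null space is $\mathcal M$. Let $\omega_1\ge\dots\ge\omega_\nu$ be its positive eigenvalues, and let $P_j$ project onto the span of eigenvectors $2j-1$ and $2j$. Put
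$$\mathrm{AICS}=n\log\hat\sigma^2+\sum_{j\in\mathcal J}w_jA_{P_j},\qquad w_j=\frac{\omega_{2j}}{\sum_{i\in\mathcal J}\omega_{2i}},\tag{2.4}$$
where $\mathcal J=\{j\le\nu/2:\omega_{2j}\ge\sqrt n\}$. This set is nonempty for large $n$ under Assumption 2 below. The criterion depends on $s$ and on the candidate. It requires no knowledge of $L$, $a$, $b$, or of which variables form $X_0$.

## 3. The optimality of bias corrections

Our aim is to determine
$$\mathcal B=\inf_A\sup_\Theta|\operatorname{bias}(\mu,t)|.$$
The finite-sample result needs only the following condition.

**Assumption 1.** $K=V+K_0$, where $V$ is a subspace of $\mathcal M$, and $K_0=-K_0$ is a compact convex subset of $V^\perp$ with nonempty interior in $V^\perp$.

Both balls satisfy Assumption 1 if $s\le m+1$. The space $V$ is spanned by $X_0$ and the polynomials of degree less than $\lceil s\rceil$. The interior is nonempty because the design points are distinct.

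Let $(B_z)_{z\ge0}$ be standard Brownian motion in $\mathbb R^n$, and write $\mathbb E_\mu$ and $\mathbb P_\mu$ when it starts at $\mu$. Let $\tau$ be its exit time from the interior of $K$, and put
$$\tau_K=\mathbb E_0\tau,\qquad W(\mu,t)=\mathbb E_\mu\int_0^{\tau\wedge(t-a)}q(B_z,t-z)\,dz .$$

**Theorem 1.** *Under Assumption 1,*
$$\mathcal B=\tfrac12\sup_\Theta W>0 .$$
*In particular, no criterion is unbiased. If $\kappa=(\tau_K/a)^{1/3}$ satisfies $a\kappa^2\le b-a$, then*
$$(1-3\kappa)\,\frac{nk}{\nu}\,\frac{\tau_K}a\le\mathcal B\le\frac{n(k+2)}{\nu-2}\,\frac{\tau_K}a.\tag{3.1}$$

**Proof.** See Appendix C.

Thus $\mathcal B\sim k\tau_K/a$ whenever $a,b$ are fixed, $k\to\infty$, $k/n\to0$ and $\tau_K\to0$.

The lower bound transfers noise into the mean until the mean reaches the boundary of $K$. This leaves the distribution of $Y$ exactly unchanged, whereas the moment matching of Wang et al. (2008) does so approximately. The formula is a parabolic counterpart of results on best harmonic approximation by Hayman et al. (1984) and Khavinson (1987).

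For any $K$, the order of $\tau_K$ is given by a standard Gaussian estimate. Let $\|\cdot\|_K$ be the seminorm with unit ball $K$.

**Lemma 3.** *Under Assumption 1, $\mathbb E_\mu\tau\le\tau_K$ for all $\mu$. If $g=E\|Z\|_K$ with $Z\sim N(0,I_n)$, then $1/(3g^2)\le\tau_K\le42/g^2$.*

**Proof.** See Appendix C.

Model selection uses only differences between criteria. The next result shows that the bias cannot be made to cancel between candidates whose dimensions differ sufficiently.

**Corollary 1.** *Suppose that two candidates, of dimensions $k_1<k_2$, satisfy the conditions for (3.1). Every estimator of $\bar\Delta_2-\bar\Delta_1$ has maximum absolute bias at least*
$$\Big\{(1-3\kappa)\frac{nk_2}{n-k_2}-\frac{n(k_1+2)}{n-k_1-2}\Big\}\frac{\tau_K}a .$$

**Proof.** Identity (C.1) holds for such an estimator with $W_2-W_1$ in place of $W$. Evaluate it at $(0,a+a\kappa^2)$ and use the bounds on $W$ in Appendix C. ∎

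We now turn to the two smoothness classes.

**Assumption 2.** As $n\to\infty$, the quantities $m,s,L,a,b$ are fixed, $1/2<s\le m+1$, $p$ is bounded, and $\log n\le k=o(n)$. The numbers $n(T_{i+1}-T_i)$ are bounded away from zero and infinity.

Below, $c$ and $C$ are positive constants that depend only on the fixed quantities and bounds in Assumption 2. The symbol $\asymp$ means that the ratio lies between two such constants.

**Theorem 2.** *Suppose that Assumption 2 holds and $n$ is large.*

(1) *On either ball, every criterion with a nonrandom penalty, including AIC and AICC, has maximum absolute bias at least $ck^{1-2s}$.*

(2) *On the Sobolev ball,*
$$\mathcal B\sim b_n:=\frac{kL^2}{a\operatorname{tr}\Omega}\asymp kn^{-2s}.$$

(3) *On the Sobolev ball, uniformly over $\Theta$, the bias of AICS lies between $0$ and $(2+o(1))b_n$, and its penalty has variance $O(1+k^2/n)$. Hence $\mathrm{AICS}-b_n$ has maximum absolute bias $(1+o(1))\mathcal B$.*

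**Proof.** See Appendix D.

On a Sobolev ball, then, the optimal bias costs very little variance. The Hölder ball behaves differently. Let $\mathcal B(v)$ be the infimum of the maximum absolute bias over criteria whose variance is at most $v$ throughout $\Theta$. Thus $\mathcal B(\infty)=\mathcal B$.

**Theorem 3.** *Under Assumption 2, on the Hölder ball, for large $n$ and uniformly in $n^2\le v\le\infty$,*
$$\mathcal B(v)\asymp\frac{kn^{-2s}}{\min\{\log n,\ \log(\log v/\log n)\}}.$$

**Proof.** See Appendices E and F.

Consequently $kn^{-2s}$ is the optimal order among criteria whose variance is bounded by a fixed power of $n$. Dividing this bias by a large factor $\ell\le c\log n$ is possible, but the variance needed is $n^{\exp(\Theta(\ell))}$. The order $kn^{-2s}/\log n$ cannot be improved at any variance.

## 4. Estimation of the error variance

The same arguments apply to the function $\Psi(\mu,t)=t$, for which $q=1$.

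**Corollary 2.** (1) *Under Assumption 1,*
$$\inf_{\hat t}\ \sup_{\mu\in K,\ t>0}|E\hat t-t|=\tau_K/2,$$
*where the infimum is over all integrable estimators.*

(2) *On the Sobolev ball this value is $L^2/(2\operatorname{tr}\Omega)$, and it is attained by $(Y'\Omega Y-L^2/2)/\operatorname{tr}\Omega$.*

(3) *Under the conditions of Theorem 3, its conclusion holds for estimators of $t$ on $\Theta$, with $n^{-2s}$ in place of $kn^{-2s}$.*

**Proof.** Identity (C.1) gives the lower bound $\frac12\mathbb E_0\{\tau\wedge(b-a)\}$. Let $b\to\infty$.

For the upper bound, let $\Pi$ project onto $V^\perp$ and put $d=\dim V^\perp$. Let $e(x)$ be the expected exit time from $(1+\eta)K_0$, starting at $x$. By Lemma 3 and scaling, $0\le e\le(1+\eta)^2\tau_K$. The function $\|x\|^2/d+e(x)$ is harmonic in the interior of $(1+\eta)K_0$. By the approximation theorem quoted in Appendix C, it is within $\eta$ on $K_0$ of an entire harmonic function $H$ of at most exponential growth. Since $EH(\Pi Y)=H(\Pi\mu)$, the estimator
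$$\|\Pi Y\|^2/d-H(\Pi Y)+(1+\eta)^2\tau_K/2$$
has absolute bias at most $\eta+(1+\eta)^2\tau_K/2$. Letting $\eta\to0$ proves (1).

Part (2) follows from (D.1) and $E(Y'\Omega Y)=t\operatorname{tr}\Omega+\mu'\Omega\mu$.

For (3), repeat Appendix E with $k$ replaced by $1$. The bound $\frac12\mathbb E_0\{\tau\wedge(b-a)\}$, together with (C.2), replaces (3.1). Now $|U|\le2M$, and the left side of (E.5) equals $S$. In Appendix F, use the estimator $\|Z\|^2/d-\rho^2H_d(Z/\rho)$, or $(u_1'Y)^2$ in place of the single-plane criterion. ∎

For example, take $s=1$, $T_i=i/n$ and no covariates. Then $\operatorname{tr}\Omega=2n(n-1)$, and
$$\frac1{2(n-1)}\sum_{i=1}^{n-1}(Y_{i+1}-Y_i)^2-\frac{L^2}{4n(n-1)}$$
has exactly the smallest maximum bias on the Sobolev ball among all estimators, quadratic or not. The first term is the estimator of Rice (1984).

## 5. Discussion

The remainder in Shi and Tsai's expansion cannot be eliminated. Under Assumption 2, its maximum can be reduced by a factor of order at least $(n/k)^{2s}$, and Theorems 2 and 3 show where the improvement stops. The bias of AICC is governed by the error of the spline approximation. The unavoidable bias is governed by how much noise can be hidden in a smooth function at the spacing of the design.

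Our results concern the estimation of Kullback–Leibler information for given candidates, under normal errors and a fixed design. They do not assert that AICS selects better models than AICC, and the criteria of Appendix F serve only to show that the lower bound is sharp. The constants in Theorem 3, and the trade-off for $s\le1/2$, remain to be determined.

## Appendix A. The Proof of Lemma 1

Let $J$ be Poisson with mean $\delta/2$, and put $G=\nu+2J$ and $f=f_\nu(\delta)$. Then $f=E(G-2)^{-1}$. For bounded $\phi$,
$$\delta E\phi(J)=E\{2J\phi(J-1)\},\qquad \frac d{d\delta}E\phi(J)=\tfrac12E\{\phi(J+1)-\phi(J)\}.$$
In particular, $\delta f=E\{2J/(G-4)\}$, so $(\nu-4+\delta)f\le1$. The bound $f\le1/(\nu-2)$ is immediate, and Jensen's inequality gives the lower bound on $f$. We also obtain
$$\psi(\delta)=nE\Big\{1+\frac{n+k}{G-2}-\frac{\nu-4}{G-4}\Big\}.\tag{A.1}$$
Differentiation gives
$$-\psi'(\delta)=nE\,\frac{2k+8J/(G-4)}{G(G-2)}.$$
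Since $0\le8J/(G-4)\le4$ and $EG=\nu+\delta$,
$$\frac{2nk}{(\nu+\delta)^2}\le-\psi'(\delta)\le\frac{2n(k+2)}{\nu(\nu-2)}.$$
Integration proves (2.2).

The chain rule gives $q=-\{2\delta\psi''+(\nu+\delta)\psi'\}/t$. The function $f/t=E(Y'QY)^{-1}$ satisfies the heat equation, which says that $2\delta f''+(\nu+\delta)f'=-f$. Substituting $\psi=n(n+k+\delta)f$ yields
$$q=\frac{2n}t(kf-2\delta f').$$
Finally, $-\delta f'=E[2J/\{(G-2)(G-4)\}]$ lies in $[0,f]$. The bounds on $f$ now give (2.3). ∎

## Appendix B. The Proof of Lemma 2

Let $I$ and $J$ be independent Poisson variables with means $\xi$ and $\delta/2-\xi$, and put $\alpha=(\nu-2)/2+J$. Conditionally on $(I,J)$, we may represent $F$ as a ratio of independent gamma variables with shapes $1+I$ and $\alpha$. Hence
$$E\{\log(1+F)\mid I,J\}=\sum_{i=0}^I\frac1{\alpha+i},\qquad E(F\mid I,J)=\frac{1+I}{\alpha-1}.$$
Subtract (A.1), written with $G-2=2(\alpha+I)$. Using
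$$\frac{1+I}{\alpha-1}-\frac1{\alpha+I-1}=\sum_{i=0}^{I-1}\Big\{\frac1{\alpha-1}+\frac1{(\alpha+i-1)(\alpha+i)}\Big\},$$
we find
$$EA_P-\psi(\delta)=\frac n2E\sum_{i=0}^{I-1}\frac{c_i}{\alpha+i},\qquad c_i=2k+4-(\nu-4)\Big\{\frac{i+1}{\alpha-1}+\frac1{\alpha+i-1}\Big\}.$$
Because $\alpha-1\ge(\nu-4)/2$, we have $2k-2i\le c_i\le2k+4$. Because $\alpha\ge2$, it follows that
$$\frac{2k-(k+2)i}{\alpha}\le\frac{c_i}{\alpha+i}\le\frac{2k+4}\alpha .$$
Now use $EI=\xi$, $E\sum_{i<I}i=\xi^2/2$, $E\alpha^{-1}=2f_\nu(\delta-2\xi)$ and $(k+2)/2\le2k$. ∎

## Appendix C. The Proofs of Lemma 3 and Theorem 1

*Proof of Lemma 3.* The paths that stay in the interior of $K$ up to time $z$ form a symmetric convex set. By the inequality of Anderson (1955), translation cannot increase its Gaussian measure. Hence $\mathbb P_\mu(\tau>z)\le\mathbb P_0(\tau>z)$, which proves the first assertion.

Doob's maximal inequality gives $\mathbb P_0(\tau\le z)\le g\sqrt z$. Therefore
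$$\tau_K\ge\int_0^{g^{-2}}(1-g\sqrt z)\,dz=\frac1{3g^2}.$$

The seminorm is a supremum of absolute values of linear forms, so its Lipschitz constant is at most $g\sqrt{\pi/2}$. The Gaussian Poincaré inequality gives $E\|Z\|_K^2\le(1+\pi/2)g^2$. By the Paley–Zygmund inequality, $\|Z\|_K>g/2$ with probability at least $1/(4+2\pi)$. From any starting point, exit by time $4/g^2$ therefore has at least this probability. The Markov property gives $\tau_K\le4(4+2\pi)/g^2\le42/g^2$. ∎

*The lower bound for $\mathcal B$.* Let $u(\mu,t)=E_{\mu,t}A=\mathbb E_\mu A(B_t)$, and put $\zeta=\tau\wedge(t-a)$. For $(\mu,t)\in\Theta$, the point $(B_\zeta,t-\zeta)$ also lies in $\Theta$. The strong Markov property gives
$$u(\mu,t)=\mathbb E_\mu u(B_\zeta,t-\zeta).$$
Since $QK$ is compact, $\Psi$ and its derivatives are bounded on $\Theta$. Itô's formula gives
$$\Psi(\mu,t)=\mathbb E_\mu\Psi(B_\zeta,t-\zeta)+W(\mu,t).$$
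Subtracting,
$$\mathbb E_\mu\operatorname{bias}(B_\zeta,t-\zeta)-\operatorname{bias}(\mu,t)=W(\mu,t).\tag{C.1}$$
Thus $2\mathcal B\ge\sup_\Theta W$. By (2.3), $W(0,b)>0$.

*The upper bound for $\mathcal B$.* We use Malgrange's approximation theorem (Hörmander, 1983, Theorem 7.3.6). It states that a smooth solution of a homogeneous linear partial differential equation with constant coefficients, on an open convex set, is a locally uniform limit of finite sums of global solutions, each a polynomial times the exponential of a complex linear form.

Fix $0<\eta<a/2$. Define $W_\eta$ in the same way as $W$, with $(1+\eta)K$ and $a-\eta$ in place of $K$ and $a$. By Itô's formula, $\Psi-W_\eta$ is the expected value of $\Psi$ at the exit point of the space–time Brownian motion. It is therefore a smooth solution of the heat equation on the interior of $(1+\eta)K\times[a-\eta,b+1]$ (Doob, 1984). It is invariant under translations in $V$, so we regard it as a solution on an open convex subset of $V^\perp\times\mathbb R$.

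By the approximation theorem, there is a real global solution $H$, of at most exponential growth, within $\eta$ of $\Psi-W_\eta$ on $K_0\times[a,b]$. If $\Pi$ projects onto $V^\perp$, then $E_{\mu,t}H(\Pi Y,0)=H(\Pi\mu,t)$. Since $W_\eta\ge0$, the penalty
$$A(Y)=H(\Pi Y,0)+\tfrac12\sup_\Theta W_\eta$$
has absolute bias at most $\eta+\frac12\sup_\Theta W_\eta$.

It remains to compare $W_\eta$ with $W$. If $\zeta=t-a$, the process defining $W_\eta$ runs for at most $\eta$ longer. Otherwise $B_\zeta\in\partial K$. Choose a unit normal $e\in V^\perp$ with $e'B_\zeta=\max_{x\in K}e'x=:r$. The set $(1+\eta)K$ lies in the slab $|e'x|\le(1+\eta)r$, so the expected additional time is at most $\{(1+\eta)^2-1\}r^2$. Here $r$ is at most the radius of $K_0$, and $q$ is bounded by (2.3). Hence $W_\eta\to W$ uniformly on $\Theta$ as $\eta\to0$. This proves $2\mathcal B=\sup_\Theta W$.

*Proof of (3.1).* By (2.3) and Lemma 3,
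$$W\le\frac{2n(k+2)\tau_K}{(\nu-2)a}.$$
For the lower bound we may assume $\kappa<1/3$. For every $S>0$, the Markov property and Lemma 3 give
$$\mathbb E_0(\tau\wedge S)\ge\tau_K-\tau_K\mathbb P_0(\tau>S)\ge\tau_K(1-\tau_K/S).\tag{C.2}$$
Take $S=a\kappa^2$ and $t_0=a+S$. Under $\mathbb P_0$, the variable $R_z=\nu(t_0-z)+\|QB_z\|^2$ has mean $\nu t_0$ and variance $2\nu z^2$. By (2.3) and the convexity of $1/x$,
$$q(B_z,t_0-z)\ge\frac{2nk}{R_z}\ge\frac{2nk}{\nu t_0}\Big(1-\frac{|R_z-\nu t_0|}{\nu t_0}\Big).$$
The last ratio has expectation at most $z/a$. Since $\tau_K/S=\kappa$ and $S^2/a=\kappa\tau_K$,
$$W(0,t_0)\ge\frac{2nk}{\nu t_0}\Big\{\mathbb E_0(\tau\wedge S)-\frac{S^2}{2a}\Big\}\ge\frac{2nk\tau_K}{\nu a}\cdot\frac{1-3\kappa/2}{1+\kappa^2}\ge\frac{2nk\tau_K}{\nu a}(1-3\kappa).\qquad∎$$

## Appendix D. The Proof of Theorem 2

We first collect the properties of the design that are needed here and in the next two appendices.

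**Lemma 4.** *Under Assumption 2, the following hold for large $n$.*

(i) *For the Hölder ball, $K\supset[-cn^{-s},cn^{-s}]^n$. For the Sobolev ball, the operator norm of $\Omega$ is at most $Cn^{2s-1}$.*

(ii) *There are at least $cn$ orthonormal vectors $u_j\in\mathcal M^\perp$ with the following property. For the Hölder ball, $|u_j'\mu|\le Cn^{-s}$ for all $j$ and $\mu\in K$. For the Sobolev ball, $\sum_j(u_j'\mu)^2\le Cn^{1-2s}\mu'\Omega\mu$ for all $\mu$.*

(iii) *For either ball, $\sup_{\mu\in K}\|Q\mu\|^2\ge cnk^{-2s}$.*

**Proof.** (i) Interpolate a vector $y$ by $h(x)=\sum_iy_i\phi(n(x-T_i))$. Here $\phi$ is a fixed smooth function with $\phi(0)=1$, whose support is small enough that the summands have disjoint supports. The Hölder constant of $h$ is at most $Cn^s\|y\|_\infty$. For integer $s$, $\int(h^{(s)})^2\le Cn^{2s-1}\|y\|^2$.

(ii) Form disjoint blocks of $m+p+2$ consecutive design points. Discard the blocks whose range contains a knot, of which there are at most $k$. On each remaining block, the restriction of $\mathcal M$ has dimension at most $m+p+1$. Hence the block supports a unit vector $u_j\in\mathcal M^\perp$.

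This vector annihilates $X_0$ and the polynomials of degree at most $m$. In $u_j'\mu$ we may therefore replace $h$ by its remainder after the Taylor polynomial of degree $\lceil s\rceil-1$ on the block. In the Hölder case this remainder is at most $Cn^{-s}$. In the Sobolev case its square is at most $Cn^{1-2s}$ times the integral of $(h^{(s)})^2$ over the range of the block. Summing over the blocks gives the second bound.

(iii) Divide $[T_1,T_n]$ into $2k$ equal intervals. On each, place a rescaled copy of a fixed smooth bump, equal to $ck^{-s}$ on the middle half. For small $c$, all signed sums of these bumps lie in the ball. The sampled bumps $y_j$ are orthogonal, with $\|y_j\|^2\ge c(n/k)k^{-2s}$. Moreover,
$$\sum_{j=1}^{2k}\frac{\|Qy_j\|^2}{\|y_j\|^2}\ge2k-\operatorname{tr}(I-Q)=k .$$
Averaging $\|Q\sum_j\pm y_j\|^2$ over the signs proves the claim. ∎

*Part (1).* At $t=a$, the noncentrality $\delta$ takes both the value $0$ and the value $cnk^{-2s}$, by Lemma 4(iii) and convexity. By (2.2), the corresponding values of $\psi$ differ by at least $ck^{1-2s}$. A constant misses one of them by at least half this amount.

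*Part (2).* The process $B_z'\Omega B_z-z\operatorname{tr}\Omega$ is a martingale. Optional stopping gives
$$\tau_K=L^2/\operatorname{tr}\Omega .\tag{D.1}$$
Lemma 4(i) gives $\operatorname{tr}\Omega\le Cn^{2s}$. Taking traces in Lemma 4(ii) gives $\operatorname{tr}\Omega\ge cn^{2s}$. Now apply (3.1).

*Part (3).* We have $\Omega_{\mathcal M}=\Omega^{1/2}(I-\Pi_1)\Omega^{1/2}$, where $\Pi_1$ projects onto $\Omega^{1/2}\mathcal M$. Thus $\Omega_{\mathcal M}\le\Omega$ and $\operatorname{tr}\Omega_{\mathcal M}\ge\operatorname{tr}\Omega-k\|\Omega\|$. Since the $\omega_i$ decrease and $s\ge1$,
$$2\sum_{j\in\mathcal J}\omega_{2j}\ge\operatorname{tr}\Omega-(k+1)\|\Omega\|-n^{3/2}=(1-o(1))\operatorname{tr}\Omega .\tag{D.2}$$
Put $\xi_j=\|P_j\mu\|^2/(2t)$. On $\Theta$,
$$\sum_{j\in\mathcal J}\omega_{2j}\xi_j\le\frac{\mu'\Omega_{\mathcal M}\mu}{2t}\le\frac{L^2}{2a}.$$
In particular, $\xi_j\le L^2/(2a\sqrt n)\le1$ for $j\in\mathcal J$. Lemma 2 and (D.2) give
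$$0\le\operatorname{bias}\le\frac{2n(k+2)}{\nu-2}\sum_jw_j\xi_j\le(2+o(1))b_n .$$

For the variance, use $0\le F-\log(1+F)\le F^2/2$ and $Y'PY/Y'QY=F-F^2/(1+F)$. These show that
$$\Big|A_P-n-n(k+2)\frac{Y'PY}{Y'QY}\Big|\le Cn^2F^2.\tag{D.3}$$
If $\xi\le1$, then $E(nF)^4\le C$, because $F$ is a ratio of independent $\chi^2_{2,2\xi}$ and $\chi^2_{\nu-2,\delta-2\xi}$ variables. Up to an error bounded in $L^2$, the penalty of AICS is therefore $n+(k+2)\bar Un/R$, where
$$\bar U=\sum_jw_jY'P_jY/t,\qquad R=Y'QY/t .$$
The summands of $\bar U$ are independent, and $\max_jw_j\le C/n$ by (D.2). Hence $\operatorname{Var}\bar U\le C/n$ and $E\bar U^4\le C$. Also,
$$\frac nR-\frac n{\nu+\delta}=\frac nR\cdot\frac{\nu+\delta-R}{\nu+\delta}$$
has $L^4$ norm $O(n^{-1/2})$, uniformly in $\delta$. It follows that $\operatorname{Var}(\bar Un/R)\le C/n$, which proves the variance bound. ∎

We record two further bounds. By (D.3), $\operatorname{Var}A_P\le Ck^2$ when $\xi\le1$. Applying $|\log x|\le|x-1|(1+1/x)$ to $x=R/(\nu+\delta)$ gives $\operatorname{Var}(n\log\hat\sigma^2)\le Cn$.

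## Appendix E. The Proof of the lower bound in Theorem 3

By Lemma 4, $K$ contains the cube $\mathcal C=[-\rho,\rho]^n$ with $\rho=cn^{-s}$, and lies in a slab of width $Cn^{-s}$. Lemma 3, applied to the cube, therefore gives $c\rho^2/\log n\le\tau_K\le C\rho^2$. By (3.1), $\mathcal B(v)\ge\mathcal B\ge ck\rho^2/\log n$.

It remains to prove that, for $n^2\le v<\infty$,
$$\mathcal B(v)\ge ck\rho^2/\log(\log v/\log n).\tag{E.1}$$
We now reflect the Brownian motion at the faces of the cube instead of stopping it. This creates boundary terms. The next lemma bounds their sum with no factor depending on $n$. It combines Markov's inequality for polynomials with the symmetrization idea of Minsky and Papert (1969); compare Filmus et al. (2016).

For a probability measure $G$ on $[-\rho,\rho]$ and $|y|\le\rho$, put
$$\Gamma_{G,y}(H)=\sum_{j=1}^n\int\partial_jH(x)\big|_{x_j=y}\prod_{i\ne j}G(dx_i).$$

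**Lemma 5.** *If $H$ is a polynomial of total degree at most $D$, then $|\Gamma_{G,y}(H)|\le2D^4\rho^{-1}\sup_{\mathcal C}|H|$.*

**Proof.** Let $\Phi(\eta,y)$ be the mean of $H$ when the coordinates are independent, each equal to $y$ with probability $\eta$ and drawn from $G$ otherwise. Each monomial involves at most $D$ coordinates. Hence $\Phi$ has degree at most $D$ in each of $\eta$ and $y$. It is bounded by $\sup_{\mathcal C}|H|$ on $[0,1]\times[-\rho,\rho]$, and $\partial_y\partial_\eta\Phi(0,y)=\Gamma_{G,y}(H)$.

Markov's inequality states that, on an interval of length $l$, differentiation multiplies the supremum norm of a polynomial of degree $D$ by at most $2D^2/l$. Apply it once in each variable. ∎

Consider a criterion with variance at most $v$ and maximum absolute bias $M$. We may assume $M\le k\rho^2$, since otherwise the desired bound holds. The function $u(x,t)=E_{x,t}A$ solves the heat equation for $0<t<b$ and is entire in $x$. Fix $a\le t<b$ and put $U(x)=u(x,t)-u(0,t)$. By (2.2),
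$$\sup_{\mathcal C}|U|\le2M+Ck\rho^2\le Ck\rho^2.\tag{E.2}$$

*Step 1: bounding the boundary terms.* By the last bound of Appendix D, $\operatorname{Var}_{0,t}A\le4v$. Expand the likelihood ratio $\exp(x'Y/t-\|x\|^2/2t)$ into terms homogeneous in $x$. For $l\ge1$, the term of degree $l$ is a Hermite polynomial in $Y$ with mean zero and second moment $(\|x\|^2/t)^l/l!$ under $N(0,tI)$.

Put $\gamma=(s-\frac12)/2>0$. On $\mathcal C$ we have $\|x\|^2/t\le n^{-2\gamma}$ for large $n$. By the Cauchy–Schwarz inequality, the homogeneous parts $U_l$ of $U$ satisfy
$$\sup_{\mathcal C}|U_l|\le2\sqrt v\,n^{-\gamma l}.$$
Apply Lemma 5 to $\sum_{l\le D}U_l$, and separately to each $U_l$ with $l>D$. This gives
$$|\Gamma_{G,y}(U)|\le\frac2\rho\Big\{D^4\sup_{\mathcal C}|U|+4\sqrt v\sum_{l>D}l^4n^{-\gamma l}\Big\}.$$
For large $n$ the last sum is at most $n^{-\gamma D/2}$. Take $D=\lceil C_1\log v/\log n\rceil\ge2$. Since $v\ge n^2$, a sufficiently large constant $C_1$ makes $4\sqrt v\,n^{-\gamma D/2}\le\rho^2$. With (E.2), we obtain
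$$|\Gamma_{G,y}(u(\cdot,t))|\le CD^4k\rho\tag{E.3}$$
for all $G$, all $|y|\le\rho$ and all $t\in[a,b)$.

*Step 2: transferring noise into the mean.* Let $\varphi_z$ be the $N(0,z)$ density. Let $G_z$ be the probability measure on $[-\rho,\rho]$ with density
$$p_z(y)=\sum_{i\in\mathbb Z}\varphi_z(y-2i\rho).$$
This density is even, solves $\partial_zp_z=p_z''/2$, and satisfies $p_z'(\pm\rho)=0$. For $z\le\rho^2$,
$$p_z(\rho)\le C\rho^{-1}e^{-\rho^2/(4z)}.$$

Set $S=\rho^2/(C_2\log D)$, where $C_2\ge16$ will be chosen below. Then $S\le\rho^2<b-a$ for large $n$. Define
$$\Lambda(z)=\int u(x,a+S-z)\,G_z^{\otimes n}(dx),\qquad0<z\le S,$$
so that $\Lambda(0+)=u(0,a+S)$. Differentiate, and integrate by parts in each coordinate. The interior terms cancel, leaving
$$\Lambda'(z)=-\tfrac12p_z(\rho)\,\{\Gamma_{G_z,\rho}-\Gamma_{G_z,-\rho}\}\big(u(\cdot,a+S-z)\big).$$
By (E.3), and because $D\ge2$, a sufficiently large constant $C_2$ gives
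$$|\Lambda(S)-\Lambda(0+)|\le CkSD^{4-C_2/4}\le\frac{kS}{2a}.\tag{E.4}$$

*Step 3: the change in the target.* Since $p_S\ge\varphi_S$ on $[-\rho,\rho]$, the variance of $G_S$ is at least $S/2$ when $C_2$ is large. Hence $\int\|Qx\|^2\,dG_S^{\otimes n}\ge\nu S/2$. On $\mathcal C$ we have $\delta\le1\le k$, so (2.2) gives $\psi(0)-\psi(\delta)\ge2k\delta/\nu$. Therefore
$$\Psi(0,a+S)-\int\Psi(x,a)\,G_S^{\otimes n}(dx)\ge kS/a.\tag{E.5}$$

Comparing (E.4) and (E.5) gives $2M\ge kS/(2a)$. Since $\log D\le C\log(\log v/\log n)$, this proves (E.1). ∎

## Appendix F. The Proof of the upper bound in Theorem 3

A harmonic polynomial of a normal vector with covariance $tI$ is unbiased for its value at the mean, whatever $t$ is. We need one that is close to the mean square on a cube and has moderate degree.

**Lemma 6.** *There are absolute constants $C$ and $d_0$ such that, for every $d\ge d_0$, some harmonic polynomial $H_d$ on $\mathbb R^d$ of degree at most $d^3$ satisfies*
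$$\sup_{x\in[-1,1]^d}\big|\,\|x\|^2/d-H_d(x)\big|\le C/\log d .$$

**Proof.** Let $O=(-2,2)^d$, and let $O_1\supset O$ be the ball of radius $2\sqrt d$ about the origin. Let $e(x)$ be the expected exit time of Brownian motion from $O$. Lemma 3, whose proof applies to any symmetric convex body, gives $0\le e\le C/\log d$.

Write $\mathcal G$ for the Green operator of Brownian motion in $\mathbb R^d$, $d\ge3$. On $O_1$,
$$\mathcal G1_{O_1}(x)=c_d-\|x\|^2/d,\qquad c_d=\frac{4d}{d-2}\le12,$$
and $\mathcal G1_{O_1}\le c_d$ everywhere.

Let $\pi_0$ be the measure on $\partial O$ obtained by integrating the exit distribution from $O$ over starting points in $O$, with respect to Lebesgue measure. The symmetry of the Green function of $O$ gives $e=\mathcal G1_O-\mathcal G\pi_0$ on $O$. Superharmonicity of the Green kernel gives $\mathcal G\pi_0\le\mathcal G1_O$ everywhere. Let $\pi$ be the sum of $\pi_0$ and Lebesgue measure on $O_1\setminus O$. Then $0\le\mathcal G\pi\le12$, and
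$$\|x\|^2/d=c_d-\mathcal G\pi(x)-e(x),\qquad x\in O.\tag{F.1}$$

Split $\pi$ into $2d$ positive measures, each carried by one of the half-spaces $\{\pm x_j\ge2\}$. Consider the part carried by $\{x_1\ge2\}$. Its potential is harmonic and bounded by $12$ in the open ball with centre $(-d,0,\dots,0)$ and radius $d+2$. Every point of $[-1,1]^d$ is within distance $(d^2+3d)^{1/2}\le d+3/2$ of that centre.

Expand the potential in homogeneous harmonic polynomials about the centre. The spherical harmonics of degree $l$ form a space of dimension at most $(l+1)^d$. Their supremum norm is at most the square root of this dimension times their $L^2$ norm for normalized surface measure (Axler et al., 2001, Chapter 5). On $[-1,1]^d$, the term of degree $l$ is therefore at most
$$12(l+1)^{d/2}e^{-l/(2d+4)}.$$
For large $d$ and $l>d^3$, this is at most $12e^{-l/(4d+8)}$.

The other half-spaces are treated in the same way. Truncating all $2d$ expansions at degree $d^3$ gives a harmonic polynomial within $1/d$ of $\mathcal G\pi$ on $[-1,1]^d$, for large $d$. Subtract it from $c_d$ and use (F.1). ∎

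Take the vectors $u_j$ of Lemma 4(ii). In this appendix let $\rho=Cn^{-s}$, so that $|u_j'\mu|\le\rho$ on $K$. Let $P_j$ project onto the span of $u_{2j-1}$ and $u_{2j}$. Since $s>1/2$, we have $\xi_j=\|P_j\mu\|^2/(2t)=O(1/n)$.

The single-plane criterion $n\log\hat\sigma^2+A_{P_1}$ has absolute bias at most $Ck\rho^2$, by Lemma 2. Its variance is at most $C(n+k^2)\le n^2$, by Appendix D. Hence
$$\mathcal B(v)\le Ck\rho^2\qquad(v\ge n^2).\tag{F.2}$$

Now let $d$ be even, with $d_0\le d\le\sqrt n$. Put $Z=(u_1'Y,\dots,u_d'Y)'$ and $x=EZ\in[-\rho,\rho]^d$. Use the penalty
$$A=\frac2d\sum_{j=1}^{d/2}A_{P_j}-\frac{2nk\,\rho^2H_d(Z/\rho)}{Y'QY-\|Z\|^2}.$$
The numerator and denominator of the last term are independent. We have $EH_d(Z/\rho)=H_d(x/\rho)$, and the reciprocal of the denominator has mean $t^{-1}f_{\nu-d}(\delta-\|x\|^2/t)$. Lemmas 1 and 2 give, uniformly on $\Theta$,
$$\operatorname{bias}=\frac{2nk}{t(\nu+\delta)}\Big[\frac{\|x\|^2}d\{1+O(1/k)\}-\rho^2H_d(x/\rho)\{1+O(d/n)\}\Big].$$
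By Lemma 6 and $k\ge\log n$,
$$\sup_\Theta|\operatorname{bias}|\le Ck\rho^2/\log d.\tag{F.3}$$

The polynomial $H_d$ is bounded by $C$ on $[-1,1]^d$. Chebyshev's bound for the growth of a polynomial, applied on lines through the origin, gives
$$|H_d(y)|\le C\max(1,2\|y\|_\infty)^{d^3}.$$
Also $E\|Z\|_\infty^{2d^3}\le d\,(Cd^3)^{d^3}$, $d^3\le n^{3/2}$ and $\rho^{-1}\le Cn^s$. Since $E\{n/(Y'QY-\|Z\|^2)\}^2\le C$, the variance of the criterion is at most $n^{C_3d^3}$ for a constant $C_3$.

Choose the largest even $d\ge0$ with $d\le\sqrt n$ and $C_3d^3\le\log v/\log n$. If $d\ge d_0$, then
$$\log d\ge c\min\{\log n,\ \log(\log v/\log n)\},$$
and (F.3) gives the result. If $d<d_0$, then $\log v/\log n$ is bounded, and (F.2) gives the result. ∎
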